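\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newcommand{\concept}[1]{\textbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sym}[2]{\langle #1:#2\rangle}

\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{Lem}{Lemma}
\newtheorem{Th}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Assump}{Assumption}
\newtheorem{Rem}{Remark}
\newtheorem{Ex}{Example}

\title{Reproducing first-order dynamics with two generic actuators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that underactuated mechanical systems can asymptotically reproduce prescribed first-order dynamics, at sampling times or up to conjugacy, and that two generic actuators suffice in every dimension.
The systems are real-analytic, have unbounded inputs, and evolve on compact manifolds.
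We assume that the input vector fields generate the tangent bundle under symmetric products and also under Lie brackets, but we assume neither convexity nor small-time controllability.
The first result also requires that no geodesic be orthogonal to all inputs.
For every smooth vector field, it gives a smooth time-periodic feedback law with two controller states and arbitrarily short period.
The period map has the graph of the vector field as a globally exponentially stable, normally attracting invariant manifold, and acts on it by the prescribed flow.
For left-invariant systems on Lie groups, neither the Lie bracket condition nor controller states are needed, so one generic torque suffices for an asymmetric rigid body.
The second result treats vector fields without zeros: time-invariant feedback with one controller state makes an exact copy of the flow locally and normally attracting.
In both results the configuration eventually stays near a prescribed trajectory outside an arbitrarily small fraction of time.
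In general, neither the exceptional times nor the restriction on zeros can be removed.
\end{abstract}

\maketitle

\section{Introduction}
We consider mechanical control systems
\begin{equation}\label{eq:cs}
\nabla_{\dot q}\dot q=F_0(\dot q)+\sum_{i=1}^m u_iY_i(q)
\end{equation}
on a compact $n$-dimensional Riemannian manifold $Q$.
The $Y_i$ are vector fields, the inputs $u_i\in\R$ are unconstrained, and the external force $F_0$ is affine in the velocity, as gravity and viscous friction are.
All these data are real-analytic.
We ask whether feedback can make \eqref{eq:cs} reproduce the reference dynamics
\begin{equation}\label{eq:ref}
\dot z=X(z)
\end{equation}
of a given smooth vector field $X$ on $Q$.

The question goes back to Koditschek \cite{Kod87} and underlies the ``templates and anchors'' view of locomotion \cite{FK99}.
Kvalheim answered it for fully actuated systems \cite[Thm~1]{Kva26}.
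The graph $X(Q)\subset TQ$ can then be made a globally exponentially stable, normally attracting invariant manifold, so that each closed-loop solution is asymptotic to a single trajectory of \eqref{eq:ref}.
For underactuated systems on manifolds of nonzero Euler characteristic, he proved that the graph of a typical $X$ is not even locally stabilizable \cite[Thm~2]{Kva26}.
Indeed, invariance of the graph at all times is a severe demand, since it requires $\nabla_XX-F_0(X)$ to lie in the span of the $Y_i$.
This leaves the question of whether underactuation obstructs the reproduction of the dynamics, or only this way of achieving it.

Our first main result, Theorem~\ref{th:periodic}, recovers the conclusions of the fully actuated theorem at sampling times.
It holds under three assumptions that are satisfied by a generic pair of input fields, whatever $Q$ and its metric may be (Proposition~\ref{prop:generic}).
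For \emph{every} smooth $X$ and every small $\tau>0$, there is a $\tau$-periodic feedback law with two controller states whose period map has $X(Q)$ as a globally exponentially stable and normally attracting invariant manifold.
On that manifold the period map is exactly the time-$\tau$ flow of $X$.
For $n>2$ the controller is too small to hold a copy of \eqref{eq:ref}, so the dynamics are carried by the mechanical system itself.
A variant for Lie groups needs no controller states and applies to a rigid body with a single torque (Example~\ref{ex:body}).

Our second main result, Theorem~\ref{th:static}, dispenses with the clock when $X$ has no zeros.
Under two of the three assumptions, time-invariant feedback with one controller state creates a locally stable, normally attracting copy of $Q$ on which the flow is conjugate to that of $X$.
For unforced underactuated systems with inputs of constant rank, a single nondegenerate zero of $X$ makes this impossible (Proposition~\ref{prop:limits}).
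In both theorems the configuration follows a trajectory of \eqref{eq:ref} closely, except during brief excursions.

The closest earlier work on underactuated systems tracks individual curves uniformly by means of small, fast oscillations; see \cite[ch.~12]{BL05} and \cite{BS15}.
It relies on convexity or neutralization conditions on the symmetric products $\sym{Y_i}{Y_j}$.
Likewise, Coron's stabilization of points by periodic feedback concerns driftless or small-time locally controllable systems \cite{Cor92,Cor95}.
Small motions cannot solve our problem: near a typical point, an unforced system with $m=2$ and $n\geq5$ has no nonconstant periodic motion at all (Proposition~\ref{prop:limits}).
Theorem~\ref{th:static} can also be read as an existence theorem for the immersion equation of \cite{AO03,OYRA20}, whose solvability is a hypothesis in those works.

As in Coron's return method \cite{Cor92}, we use loops from rest to rest with controllable linearization.
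Recurrence of the geodesic flow provides one at each configuration.
The difficulty is to choose them continuously over $Q$, because they are large and cannot be shrunk through loops.
The main idea is that a loop can still be switched on continuously if a residual velocity is tolerated, and that a second, much faster loop absorbs this velocity.

Section~\ref{sec:prelim} fixes notation and records two standard tools.
The main results are stated in sections~\ref{sec:periodic} and \ref{sec:static}, and proved in sections~\ref{sec:proof1} and \ref{sec:proof2}.
Section~\ref{sec:discussion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}
The manifold $Q$ is compact, connected, real-analytic, and without boundary.
Its metric $\kappa$, the fields $Y_i$, and the fiberwise affine map $F_0\colon TQ\to TQ$ are analytic.
We write $\nabla$ for the Levi-Civita connection, $d$ for the distance, $\pi\colon TQ\to Q$ for the projection, $0_q$ for the rest state at $q$, and $\Phi_Y^t$ for the flow of $Y$.
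The \concept{symmetric product} is $\sym{Y}{Y'}=\nabla_YY'+\nabla_{Y'}Y$.
Parameter spaces $Z$ are compact manifolds, possibly with corners.
We fix a smooth nondecreasing $\lambda\colon[0,1]\to[0,1]$ equal to $0$ near $0$ and to $1$ near $1$.

A controller with $r$ \concept{controller states} adds the equations $\dot w_j=u_{m+j}$, $1\leq j\leq r$.
The state is then $x=(v,w)\in M=TQ\times\R^r$, and a \concept{feedback law} is a map $u\colon\R\times M\to\R^{m+r}$.
It is \concept{time-invariant} if it does not depend on the first variable.
We give $M$ the product of the Sasaki and Euclidean metrics.

Replacing $q(t),w(t)$ by $q(\eps t),w(\eps t)$ and rescaling the inputs turns $X$ into $\eps X$ and $F_0(v)$ into $\eps^2F_0(v/\eps)$.
We write the resulting system on $M$ as
\begin{equation}\label{eq:scaled}
\dot x=f_\eps(x,u).
\end{equation}
It is polynomial in $\eps$, and $f_0$ is the \concept{free system}, with no external force.
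If $q(t)$ solves the free system with input $u(t)$, then so does $q(\sigma t)$ with input $\sigma^2u(\sigma t)$.
For $\sigma>0$ we call this \concept{speeding up} by $\sigma$, and for $\sigma=-1$ \concept{reversal}.

We write $\dot\xi=A\xi+B\upsilon$ for the linearization of \eqref{eq:scaled} along a trajectory, and $R(t,s)$ for the transition maps of $\dot\xi=A\xi$.
The trajectory is \concept{regular} if its linearization is controllable.
Equivalently, the endpoint map, which is smooth in $\eps$, the initial state, and the control in $L^1$, is a submersion in the control.
Regularity is an open condition, is preserved by speeding up and reversal, and holds as soon as some subarc is regular.
If a regular trajectory has an input that is analytic in $t$, then \emph{every} subarc is regular.
Indeed, a covector annihilating $R(0,t)B(t)$ on an interval then does so for all $t$.

\begin{Lem}\label{lem:correct}
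Consider a smooth family, indexed by $z\in Z$, of regular trajectories of $f_0$ from $x_z$ to $x_z'$ with controls $\omega_z\in L^1[0,1]$.
Every dense subspace of $L^1$ contains a finite-dimensional subspace $E$ with the following property.
For $(\eps,x,\omega,x')$ in a uniform neighborhood of $(0,x_z,\omega_z,x_z')$, there is a \concept{correction} $e\in E$ such that $\omega+e$ steers \eqref{eq:scaled} from $x$ to $x'$ along a regular trajectory.
The correction is smooth in all the data, and vanishes if $\omega$ already steers $x$ to $x'$.
\end{Lem}

\begin{proof}
By density and compactness, choose $E$ on which the derivative of the endpoint map is onto for every $z$.
Apply the implicit function theorem on the orthogonal complement in $E$ of its kernel.
\end{proof}

The next definition follows \cite{HPS77,EKR18} and \cite[Def.~1]{Kva26}.

\begin{Def}
Let $V$ be a compact invariant submanifold of a flow ($t\geq0$) or of an embedding ($t\in\N$).
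Let $T^t$ and $N^t$ be the maps induced by the linearized dynamics on the tangent and normal spaces at a point of $V$.
We call $V$ a \concept{$k$-normally attracting invariant manifold ($k$-NAIM)} if there are $a,b>0$ such that
\[
\|N^t\|\,\|(T^t)^{-1}\|^i\leq be^{-at}
\]
at all points, for all $t$ and $0\leq i\leq k$.
It is \concept{$k$-center bunching} if the same bound holds for $\|T^t\|^i\|N^t\|\,\|(T^t)^{-1}\|$.
A \concept{NAIM} is a $1$-NAIM.
\end{Def}

A NAIM is locally exponentially stable, and every orbit converging to it converges exponentially to an orbit inside it \cite[Thm~4.1]{HPS77}.
The following transverse contraction argument (cf.\ \cite{MS14}) turns a tracking gain into a feedback law.

\begin{Lem}\label{lem:feedback}
Let $1\leq k\leq\infty$.
Let $V_t\subset M$, for $t$ in a compact interval, be a $C^{k+1}$ family of compact submanifolds swept out by trajectories of \eqref{eq:scaled} with $C^k$ input $u^*(t,x)$, $x\in V_t$.
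Along the $V_t$, let $K\colon T_xM\to\R^{m+r}$ be a $C^k$ gain and $G$ a $C^k$ inner product on $T_xM$.
Suppose that, for some $a\geq0$,
\begin{equation}\label{eq:contract}
\tfrac{d}{dt}G(\xi,\xi)\leq-2aG(\xi,\xi)\quad\text{whenever}\quad\dot\xi=(A+BK)\xi.
\end{equation}
For small $\nu$ that is $G$-orthogonal to $T_xV_t$, set
\begin{equation}\label{eq:feedback}
u(t,\exp_x\nu)=\varphi(|\nu|)\bigl(u^*(t,x)+K\nu\bigr),
\end{equation}
where $\varphi$ is a cutoff with small support that equals $1$ near $0$, and set $u=0$ elsewhere.
This $C^k$ feedback law leaves the family $V_t$ invariant.
Over a time $t$, its linearization multiplies the $G$-norms of normal vectors by at most $e^{-at}$.
\end{Lem}

\begin{proof}
The law is well defined by the tubular neighborhood theorem.
Let $\dot\xi=J\xi$ be the closed-loop linearization, and split a solution as $\xi=\nu+\zeta$, with $\zeta$ tangent and $\nu$ $G$-orthogonal to $V_t$.
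Then $J\nu=(A+BK)\nu$, and $J\zeta-\dot\zeta$ is tangent to $V_t$ by invariance.
Hence $\dot\nu-(A+BK)\nu$ is $G$-orthogonal to $\nu$, so the inequality in \eqref{eq:contract} holds for $\nu$.
\end{proof}

\section{Global reproduction by periodic feedback}\label{sec:periodic}
None of the following assumptions involves $F_0$ or $X$.
The first is the accessibility condition of Lewis and Murray \cite{LM97}.

\begin{Assump}\label{as:sym}
The $Y_i$ and their iterated symmetric products span every tangent space of $Q$.
\end{Assump}

\begin{Assump}\label{as:lie}
The $Y_i$ and their iterated Lie brackets span every tangent space of $Q$.
\end{Assump}

\begin{Assump}\label{as:brake}
No nonconstant geodesic is orthogonal to all the $Y_i$ at all times.
\end{Assump}

\begin{Prop}\label{prop:generic}
For any $(Q,\kappa)$, Assumptions~\ref{as:sym}--\ref{as:brake} hold for a set of analytic pairs $(Y_1,Y_2)$ that is open and dense in the $C^\infty$ topology.
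\end{Prop}

\begin{proof}
Let $D$ be either $[Y_1,\cdot]$ or $\sym{Y_1}{\cdot}$.
Then $D^jY_2$ is the $j$-th derivative of $Y_2$ along $Y_1$, plus terms of lower order in $Y_2$.
So if $Y_1(q)\neq0$, the linear map sending the $2n$-jet of $Y_2$ at $q$ to $(D^jY_2(q))_{0\leq j\leq2n}$ is onto.
These $2n+1$ vectors therefore fail to span only in codimension $n+2$.
The same holds with the indices exchanged, and $Y_1(q)=Y_2(q)=0$ has codimension $2n>n$.

Next, let $\gamma$ be the geodesic with a given unit initial velocity.
The vanishing at $0$ of the derivatives of $\kappa(Y_1,\dot\gamma)$ of orders $0,\dots,2n$ imposes $2n+1$ independent conditions on the jet of $Y_1$, while the unit tangent bundle has dimension $2n-1$.

By transversality, for a dense set of smooth pairs, one of the two orderings gives spanning vectors at each point for each operation, and the last conditions hold nowhere.
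These properties are open by compactness.
Finally, analytic vector fields are dense among smooth ones, since $Q$ embeds analytically in a Euclidean space \cite{Gra58}.
\end{proof}

\begin{Th}\label{th:periodic}
Suppose that Assumptions~\ref{as:sym} and \ref{as:brake} hold, and that either
\begin{enumerate}
\item[(a)] Assumption~\ref{as:lie} holds and $r=2$, or
\item[(b)] $Q$ is a Lie group, $\kappa$ and the $Y_i$ are left-invariant, and $r=0$.
\end{enumerate}
Fix a smooth vector field $X$ on $Q$, $k\in\N_{\geq1}$, and $\delta\in(0,1)$.
For every sufficiently small $\tau>0$ there is a smooth $\tau$-periodic feedback law with $r$ controller states, with forward complete closed loop and period map $\Pi\colon M\to M$, such that:
\begin{enumerate}
\item[(i)] $\Pi(X(q),0)=(X(\Phi_X^\tau(q)),0)$ for all $q\in Q$.
\item[(ii)] $X(Q)\times\{0\}$ is globally exponentially stable, a $k$-NAIM, and $k$-center bunching for $\Pi$.
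\item[(iii)] For each closed-loop solution there is a trajectory $z$ of \eqref{eq:ref} such that the distance in $TQ$ between $\dot q(j\tau)$ and $\dot z(j\tau)$ tends to zero exponentially as the integer $j\to\infty$.
For all large $j$,
\[
d(q(t),z(t))<\delta\quad\text{when}\quad j\tau\leq t\leq(j+1-\delta)\tau.
\]
\end{enumerate}
\end{Th}

\begin{Rem}
Nothing is assumed about the zeros of $X$ or the Euler characteristic of $Q$.
This is consistent with \cite[Thm~2]{Kva26}, because solutions leave $X(Q)$ between sampling times.
\end{Rem}

\begin{Ex}\label{ex:body}
Let $Q=SO(3)$ carry the left-invariant metric of a rigid body with inertia $\mathbb I=\operatorname{diag}(I_1,I_2,I_3)$, where $I_1<I_2<I_3$.
Identify left-invariant fields with vectors in $\R^3$, so that
\[
\nabla_\Omega\Omega=\mathbb I^{-1}(\Omega\times\mathbb I\Omega)=(a_1\Omega_2\Omega_3,\ a_2\Omega_3\Omega_1,\ a_3\Omega_1\Omega_2)
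\]
with nonzero constants $a_i$.
Take a single input $Y=(y_1,y_2,y_3)$ such that the $y_i$ are nonzero and the numbers $c_i=a_iy_1y_2y_3/y_i^2$ are distinct.
This is an open and dense condition on $Y$.

The $i$-th components of $Y$, $\nabla_YY$, and $\sym{Y}{\nabla_YY}$ are $y_i$, $y_ic_i$, and $y_ic_i(c_1+c_2+c_3-c_i)$.
A Vandermonde determinant gives Assumption~\ref{as:sym} (cf.\ \cite{Cro84}).

Along a geodesic orthogonal to $Y$, the momentum $\mathbb I\Omega$ stays in the Euclidean plane $Y^\perp$.
If it is constant and nonzero, it lies on a principal axis.
If it is nonconstant, conservation of its length and of energy makes the quadratic form of $\mathbb I^{-1}$ a multiple of the Euclidean one on $Y^\perp$, which forces $Y^\perp$ to contain the intermediate axis.
Both cases contradict $y_1y_2y_3\neq0$, so Assumption~\ref{as:brake} holds.

Thus, with one torque and no controller states, the body globally reproduces every smooth flow on $SO(3)$ in the sense of Theorem~\ref{th:periodic}.
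Compare \cite[Ex.~3]{Kva26}, where two torques stabilize the graph of one steady rotation.
\end{Ex}

\section{Reproduction by time-invariant feedback}\label{sec:static}

\begin{Th}\label{th:static}
Suppose that Assumptions~\ref{as:sym} and \ref{as:lie} hold.
Fix a smooth vector field $X$ on $Q$ without zeros, $k\in\N_{\geq1}$, and $\delta>0$.
There are a $C^k$ time-invariant feedback law with one controller state and a $C^k$ embedding $h\colon Q\to TQ\times\R$ such that:
\begin{enumerate}
\item[(i)] For every trajectory $z$ of \eqref{eq:ref}, $h\circ z$ is a closed-loop solution.
\item[(ii)] $h(Q)$ is a $k$-NAIM and $k$-center bunching, hence locally exponentially stable.
\item[(iii)] In every time interval of length one, the configuration of $h(z(t))$ is within $\delta$ of $z(t)$ outside a set of measure less than $\delta$.
\end{enumerate}
\end{Th}

The next result shows that the condition on zeros and the exceptional times are needed.
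Part (a) is a linearized form of Brockett's obstruction \cite{Bro83}.

\begin{Prop}\label{prop:limits}
Let $F_0=0$.
\begin{enumerate}
\item[(a)] Suppose that the $Y_i$ span a distribution of constant rank less than $n$, and that $X$ has a nondegenerate zero.
Then no $C^1$ time-invariant feedback law, with any number of controller states, has a NAIM on which the flow is $C^1$ conjugate to $\Phi_X$.
\item[(b)] Suppose that the $Y_i(q_0)$ are independent, and that some covector $p$ annihilating them makes the matrix $p(\sym{Y_i}{Y_j}(q_0))$ definite.
Then $q_0$ has a neighborhood $O$ in which every periodic solution of \eqref{eq:cs} is constant.
If $q_0$ is a hyperbolic zero of $X$, then for any smooth periodic feedback law satisfying (i) and (ii) of Theorem~\ref{th:periodic}, the solution starting from $(0_{q_0},0)$ leaves $O$.
\end{enumerate}
\end{Prop}

\begin{proof}
Let $p$ be a local nowhere zero $1$-form annihilating the $Y_i$; in (b), let it extend the given covector.
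For any input,
\begin{equation}\label{eq:momentum}
\tfrac{d}{dt}\,p(\dot q)=(\nabla_{\dot q}p)(\dot q).
\end{equation}
The right side is quadratic in $\dot q$.
So along any solution with $\dot q\equiv0$, the linearized closed loop preserves the differential of the function $p(\dot q)$, which is nonzero.

In (a), the linearization at every equilibrium is therefore singular.
But at the equilibrium corresponding to the zero of $X$ it would be invertible on both the tangent and the normal space of the NAIM, a contradiction.

In (b), split $\dot q=a+b$ with $a$ in the span of the $Y_i$ and $b$ orthogonal to it.
Below, $c$ and $C$ denote positive constants that do not deteriorate as $O$ shrinks.
After a change of sign of $p$, the right side of \eqref{eq:momentum} is at least $c|a|^2-C|b|^2$ near $q_0$.
Integrating over a period gives $\int|\dot q|^2\leq C\int|b|^2$.
In coordinates centered at $q_0$, the components $b_j$ of $\kappa(b,\cdot)$ satisfy $|\dot b_j|\leq C|\dot q|^2$, because the input does not enter their derivatives.
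Hence
\[
\int|b|^2=\int\sum_jb_j\dot q^j=-\int\sum_j\dot b_jq^j\leq C\operatorname{diam}(O)\int|\dot q|^2.
\]
For small $O$ this forces $\dot q\equiv0$.
Finally, the solution from $(0_{q_0},0)$ is periodic by (i).
If it stayed in $O$, the linearization of $\Pi$ there would have eigenvalue $1$, contrary to hyperbolicity and normal attraction.
\end{proof}

\begin{Rem}
For unforced underactuated systems of constant input rank satisfying Assumptions~\ref{as:sym} and \ref{as:lie}, we obtain a classification.
A vector field whose zeros are all nondegenerate can be reproduced as in Theorem~\ref{th:static} if and only if it has no zeros.
Reproducible fields of this kind therefore exist exactly when the Euler characteristic of $Q$ vanishes.
For $m=2$, the hypothesis of Proposition~\ref{prop:limits}(b) holds wherever $Y_1$, $Y_2$, and their three symmetric products are independent, as is typical when $n\geq5$.
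\end{Rem}

\section{Proof of Theorem~\ref{th:periodic}}\label{sec:proof1}

\subsection{Families of loops}\label{subsec:loops}
This subsection concerns the free system.
A \concept{loop at $q$} is a smooth control, compactly supported in $(0,1)$, that steers $0_q$ to $0_q$.
In a family of loops we require a common compact support.
The concatenation $\omega*\omega'$ performs $\omega$ and then $\omega'$, each sped up by $2$.
A loop is \concept{symmetric} if it equals its reversal $\bar\omega(t)=\omega(1-t)$; its configuration curve then satisfies $q(1-t)=q(t)$.
If $\omega$ is a regular loop, then $\omega*\bar\omega$ is a regular symmetric loop.

\begin{Lem}\label{lem:local}
Under Assumption~\ref{as:sym}, each point of $Q$ has a neighborhood carrying a smooth family of regular loops $\omega_q$ at $q$.
\end{Lem}

\begin{proof}
Let $S$ be the geodesic spray and $Y^v$ the vertical lift of $Y$.
We have $[Y^v,[S,Y'^v]]=\sym{Y}{Y'}^v$, and $[S,Y^v]$ projects to $-Y$ \cite{LM97}.
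So the ideal generated by the $Y_i^v$ in the Lie algebra of the system spans every tangent space of $TQ$; that is, the system is strongly accessible.

We use two classical facts.
A strongly accessible analytic system has a regular trajectory starting from any given state \cite{Son92}.
A bracket-generating control-affine system on a connected manifold is controllable if the recurrent points of its drift are dense \cite{Bon81}, \cite[ch.~8]{AS04}.
The drift $S$ has this property by Poincar\'e recurrence on the sets $\{|v|\leq c\}$.

Follow a regular trajectory from $0_q$, steer back to $0_q$, and normalize the duration to one.
Approximate the control in $L^1$ by one in $C_c^\infty(0,1)$.
Lemma~\ref{lem:correct} corrects it to a regular loop at $q$ and at all nearby points.
\end{proof}

The next lemma steers configurations and gives up all control of the final velocity.

\begin{Lem}\label{lem:steer}
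Suppose that Assumption~\ref{as:lie} holds.
Let $v_z\in TQ$ and $y_z\in Q$ depend smoothly on $z\in Z$.
Suppose that $z\mapsto\pi(v_z)$ and $z\mapsto y_z$ are homotopic relative to a neighborhood of a closed set $Z_0\subset Z$.
For every $\eta>0$ there are $\ell\in(0,1)$ and a smooth family of controls in $C_c^\infty(0,\ell)$, zero for $z$ near $Z_0$, that steer $v_z$ to a state with configuration within $\eta$ of $y_z$.
\end{Lem}

\begin{proof}
Let $c_z\colon[0,1]\to Q$ be the paths of a smooth homotopy that is constant for $z$ near $Z_0$.
Let $g$ range over finite compositions of flows of the $Y_i$.
At each point, the span of the vectors $g_*Y_i$ contains all iterated brackets \cite{Sus73}.
By compactness, finitely many fields $V_l=(g_l)_*Y_{i_l}$ span every tangent space.
Thus $\dot c_z=\sum_lb_l(z,t)V_l(c_z)$, with smooth $b_l$ that vanish when $c_z$ is constant.

By the product formula for flows, $y_z$ is the uniform limit as $N\to\infty$ of the image of $\pi(v_z)$ under the composition, over $l$ and $0\leq j<N$, of the maps
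\[
g_l\circ\Phi_{Y_{i_l}}^{\,b_l(z,j/N)/N}\circ g_l^{-1}.
\]
Multiply the flow times occurring in the $g_l$ by a smooth function of $z$ that vanishes near $Z_0$ and equals $1$ wherever $c_z$ is nonconstant.
The displayed maps do not change.
So $y_z$ is reached within $\eta/3$ by a fixed finite sequence of maps $\Phi_{Y_i}^{a(z)}$, where each $a$ is smooth and zero near $Z_0$.

Choose $\vartheta\in C_c^\infty(0,1)$ with $\int_0^1(1-t)\vartheta(t)\,dt=1$.
A \concept{pulse} is a control $u_i=a\vartheta$ with the other inputs zero.
Let $P_{i,a}(q)$ be the configuration that it reaches from $0_q$.
Then $P_{i,0}$ is the identity and $\partial_aP_{i,a}|_{a=0}=Y_i$, so $(P_{i,a/N})^N\to\Phi_{Y_i}^a$ uniformly for bounded $a$.
Hence $y_z$ is reached within $2\eta/3$ by a fixed finite sequence of maps $P_{i_j,a_j(z)}$, with each $a_j$ smooth and zero near $Z_0$.
These maps are uniformly Lipschitz.
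We can therefore fix a tolerance for each step such that the accumulated error is below $\eta/3$.

Now apply the pulses one after another, the $j$-th sped up by $\sigma_j$.
From a state $v$, the sped-up pulse reaches the same configuration as the original pulse does from $v/\sigma_j$.
This tends to $P_{i_j,a_j(z)}(\pi(v))$ as $\sigma_j\to\infty$, uniformly for bounded $v$.
The states preceding the $j$-th pulse form a compact set that depends only on $\sigma_1,\dots,\sigma_{j-1}$.
So the $\sigma_j$ can be chosen successively to meet all the tolerances, with $\ell=\sum_j1/\sigma_j<1$.
\end{proof}

\begin{Lem}\label{lem:partial}
Suppose that Assumption~\ref{as:lie} holds.
Let $\omega_q$, $q\in Z\subset Q$, be a smooth family of symmetric loops, and let $\eta>0$.
There are $\ell\in(1,2)$ and a smooth family $\omega_{s,q}\in C_c^\infty(0,\ell)$, $s\in[0,1]$, such that:
\begin{itemize}
\item $\omega_{s,q}=0$ for $s$ near $0$;
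\item $\omega_{s,q}$ is $\omega_q$, extended by zero, for $s$ near $1$;
\item each $\omega_{s,q}$ steers $0_q$ to a state with configuration within $\eta$ of $q$.
\end{itemize}
\end{Lem}

\begin{proof}
Let $v_{s,q}$ be the state reached from $0_q$ under $\lambda(s)\omega_q$.
It equals $0_q$ for $s$ near $0$ or $1$.
The configuration curves of these trajectories give a based homotopy between the closed curve $s\mapsto\pi(v_{s,q})$ and the configuration curve of $\omega_q$.
The latter retraces itself, so it contracts to $q$.
Both homotopies are continuous in $q$.
Thus Lemma~\ref{lem:steer} applies on $[0,1]\times Z$, with target $q$ and closed set $\{0,1\}\times Z$.
Append the controls it provides to $\lambda(s)\omega_q$.
\end{proof}

\begin{Lem}\label{lem:absorb}
Under Assumption~\ref{as:lie}, any two smooth families $\omega_q,\omega_q'$ of regular symmetric loops over $Z\subset Q$ are smoothly homotopic through families of regular loops.
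\end{Lem}

\begin{proof}
By Lemma~\ref{lem:correct} there is $\eta>0$ such that a correction of $\omega_q$ steers any state within $2\eta$ of $0_q$ to $0_q$ along a regular trajectory.
Apply Lemma~\ref{lem:partial} to $\omega'$ with this $\eta$, and let $v'_{s,q}$ be the state reached from $0_q$ under $\omega'_{s,q}$.
For a large constant $\sigma$, every $v'_{s,q}/\sigma$ is within $2\eta$ of $0_q$.
The corresponding correction of $\omega_q$, sped up by $\sigma$, steers $v'_{s,q}$ to $0_q$.

Append this control to $\omega'_{s,q}$ and normalize the duration.
The result is a regular loop at $q$ for each $s$.
At $s=0$ it consists of a pause and $\omega_q$.
At $s=1$ it consists of $\omega'_q$, a pause, and $\omega_q$.
The system is at rest between these pieces, so their speeds and the pauses can be deformed freely.
Thus $\omega\simeq\omega'*\omega$.

Exchanging the roles gives $\omega'\simeq\omega*\omega'$.
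Reversing time in this homotopy and using symmetry gives $\omega'\simeq\omega'*\omega$.
Hence $\omega\simeq\omega'$.
\end{proof}

\begin{Prop}\label{prop:loops}
Under Assumptions~\ref{as:sym} and \ref{as:lie}, there is a smooth family of regular symmetric loops $\omega_q$ defined for all $q\in Q$.
\end{Prop}

\begin{proof}
By Lemma~\ref{lem:local}, finitely many compact sets cover $Q$, each having a family of regular loops on a neighborhood.
By induction it suffices to merge two such sets.

Symmetrize both families.
Choose open neighborhoods $O,O'$ of the two sets whose closures lie in the respective domains.
Lemma~\ref{lem:absorb} gives a homotopy over $\overline O\cap\overline{O'}$ from the first family to the second, which we make stationary near its ends.
Let $(1-s,s)$ be a partition of unity on $O\cup O'$ subordinate to $(O,O')$.
Evaluating the homotopy at $s(q)$ joins the two families into one on $O\cup O'$.
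At the end of the induction, symmetrize once more.
\end{proof}

To be generated by feedback, trajectories from different points must not meet.
As in \cite{Cor95}, we arrange this by general position.
This is the only purpose of the controller states.

\begin{Lem}\label{lem:embedded}
Under the hypotheses of Theorem~\ref{th:periodic}, there is a smooth family of regular trajectories $x_q\colon[0,1]\to M$ of $f_0$ from $(0_q,0)$ to itself, with controls in $C_c^\infty(0,1)$, such that $q\mapsto x_q(t)$ is an embedding for every $t$.
\end{Lem}

\begin{proof}
In case (b), use one regular loop for all $q$.
The configuration at time $t$ is then a right translate of $q$, so the map is an embedding.

In case (a), start from Proposition~\ref{prop:loops} with $w=0$.
Approximate the controls by polynomials in $t$, and apply Lemma~\ref{lem:correct} with polynomial corrections.
The trajectories still return to $(0_q,0)$, and now all their subarcs are regular.
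Choose $t_1>0$ so that $q\mapsto x_q(t)$ is an embedding for $t\leq t_1$ and for $t\geq1-t_1$.
This survives perturbations that are $C^1$-small in $q$.

For $t\in[t_1,1-t_1]$, the subarcs over $[0,t]$ and $[t,1]$ are both regular, so $(x(t),x(1))$ is a submersion in the control.
By compactness, one finite-dimensional space $E'$ of smooth controls gives a submersion for all such $t$ and all $q$.
For small $c\in E'$, add $c$ to the control of $x_q$ and restore the endpoint by Lemma~\ref{lem:correct}.
Call the result $x_{q,c}$.
The correction vanishes to first order in those directions $c$ that do not move $x(1)$ to first order.
Hence $c\mapsto x_{q,c}(t)$ is a submersion for small $c$.

Embed $Q$ in a Euclidean space, and let $c=c(q)$ be a small affine function of $q$.
Affine functions take arbitrary values at two distinct points and have arbitrary $1$-jets at one point.
So, with the affine function as a parameter, the maps
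\[
(q,q',t)\mapsto\bigl(x_{q,c(q)}(t),x_{q',c(q')}(t)\bigr),\qquad
(\zeta,t)\mapsto\partial_\zeta\bigl(x_{q,c(q)}(t)\bigr),
\]
defined for $q\neq q'$ and for unit vectors $\zeta\in T_qQ$, are transverse to the diagonal and to the zero section, respectively.
These have codimension $2n+2$, while the domains have dimensions $2n+1$ and $2n$.
By Sard's theorem, almost every small affine function avoids both, and so gives an embedding for every $t$.

Finally, cut off the controls very near $t=0$ and $t=1$, and apply Lemma~\ref{lem:correct} with corrections in $C_c^\infty(0,1)$.
The change in $x_q(t)$ is $C^1$-small in $q$, uniformly in $t$.
\end{proof}

\subsection{Proof}
\begin{proof}[Proof of Theorem~\ref{th:periodic}]
We design a feedback law for \eqref{eq:scaled} with period $L+1$, where $L$ is independent of $\eps$, so that $\tau=\eps(L+1)$.
It brakes during $[0,L]$ and performs a loop during $[L,L+1]$.
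Write $|x|^2=|v|^2+|w|^2$ for $x=(v,w)$.

\emph{Step 1: the loop phase for $\eps=0$.}
Shift time so that this phase is $[0,1]$, and take the trajectories of Lemma~\ref{lem:embedded}.
Along each of them put
\begin{equation}\label{eq:gramian}
\Gamma(t)=\int_t^1\chi(s)R(t,s)B(s)B(s)^*R(t,s)^*\,ds+\mu R(t,1)R(t,1)^*.
\end{equation}
Here $\mu>0$, and $\chi\geq0$ in $C_c^\infty(0,1)$ is chosen so that the integral is positive definite at $t=0$ for all $q$.
Set $G=\Gamma^{-1}$ and $K=-\frac12\chi B^*G$.
Then $\dot\Gamma=(A+BK)\Gamma+\Gamma(A+BK)^*$, so \eqref{eq:contract} holds with $a=0$.
Also $G(1)=\mu^{-1}I$ and $G(0)\leq CI$, with $C$ independent of $\mu$.

The feedback law \eqref{eq:feedback} vanishes for $t$ near $0$ and $1$.
By Lemma~\ref{lem:feedback}, its time-one map $\Pi'$ fixes $\{|x|=0\}$ pointwise and has normal derivative of norm at most $\sqrt{C\mu}$.
Fix $\mu$ with $\sqrt{C\mu}\leq1/8$, and then $\rho>0$ such that
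\begin{equation}\label{eq:quarter}
|\Pi'(x)|\leq|x|/4\quad\text{for }|x|\leq2\rho.
\end{equation}

\emph{Step 2: the braking phase.}
Put $\rho_1=\rho/6$.
On $[0,L]$ use
\begin{equation}\label{eq:brake}
u_i=-b(t)\,\psi(|v|)\,|v|\,\kappa(Y_i,v)\quad(1\leq i\leq m),\qquad\dot w=-b(t)|w|^2w.
\end{equation}
The smooth cutoffs take values in $[0,1]$.
The function $b$ is supported in $(0,L)$ and equals $1$ on $[1,L-1]$, while $\psi$ vanishes on $[0,\rho_1/2]$ and equals $1$ on $[\rho_1,\infty)$.
These inputs never increase $|x|$, and the external force is $O(\eps(1+|v|))$, so solutions exist on $[0,L]$.
We claim that, for large $L$ and all small $\eps$, \emph{every} solution has $|x(L)|\leq\rho$.

While $b=1$ and $|v|\geq\rho_1$, use arclength $s$ as the parameter.
With $e=v/|v|$ and $y_i=\kappa(Y_i,e)$, we have
\[
\nabla_se=-\sum_iy_i(Y_i-y_ie)+O(\eps),\qquad\frac{d}{ds}\log|v|=-\sum_iy_i^2+O(\eps),
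\]
uniformly in $|v|\geq\rho_1$.
For $\eps=0$ the first equation defines a flow on the compact unit tangent bundle.
Each of its orbits has $\int_0^1\sum_iy_i^2\,ds>0$.
Otherwise it would be a geodesic orthogonal to the $Y_i$ on $[0,1]$, hence at all times by analyticity, contrary to Assumption~\ref{as:brake}.

By compactness and Gronwall's inequality, there is $c\in(0,1/2)$ such that $\log|v|$ drops by at least $c$ over each unit of arclength, for all small $\eps$.
Consequently
\[
|v(s_2)|\leq2e^{-c(s_2-s_1)}|v(s_1)|
\]
on any arc $[s_1,s_2]$ along which $b=1$ and $|v|\geq\rho_1$.
On such an arc $|v(s)|\geq\frac12\rho_1e^{c(s_2-s)}$, so its duration $\int ds/|v|$ is at most $2/(c\rho_1)$.
Thus $|v|$ falls to $\rho_1$ or below by time $1+2/(c\rho_1)$, and then stays at most $2\rho_1$ until time $L-1$.
The last unit of time adds $O(\eps)$.
Also $|w(L)|^2\leq1/(2L-4)$.
This proves the claim.
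Fix such an $L$ with $1/(L+1)<\delta$.

\emph{Step 3: inserting $X$.}
For small $\eps$, define reference trajectories of \eqref{eq:scaled} as follows.
Start at $(\eps X(q),0)$ and use zero input on $[0,L]$.
The speed remains $O(\eps)$, so this agrees with \eqref{eq:brake}.
On $[L,L+1]$ use the control of $x_q$, with a correction in $C_c^\infty$ from Lemma~\ref{lem:correct}, to arrive exactly at $(\eps X(\Phi_X^\tau(q)),0)$.

These trajectories are smooth in $(q,\eps)$, and on the loop phase they reduce to the $x_q$ at $\eps=0$.
For small $\eps$ they therefore remain regular and sweep out embedded submanifolds.
Define the feedback law on $[L,L+1]$ by \eqref{eq:gramian} and \eqref{eq:feedback} along them, with the same $\chi$, $\mu$, and cutoff.
It has compact support and is smooth in $(t,x,\eps)$, including at $\eps=0$.
Together with \eqref{eq:brake} it extends to a smooth periodic law.
The closed loop is forward complete and satisfies (i).

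\emph{Step 4: stability.}
Let $\Pi_\eps$ be the period map, written in the variables $(v-\eps X(\pi(v)),w)$.
It preserves $\{|x|=0\}$ and converges to $\Pi_0$ in $C^1$ on compact sets.
Since braking does not increase $|x|$ when $\eps=0$, the map $\Pi_0$ also satisfies \eqref{eq:quarter}.
The fiber components of $\Pi_\eps$ and $\Pi_0$ both vanish on $\{|x|=0\}$, so for small $\eps$,
\[
|\Pi_\eps(x)|\leq|x|/2\quad\text{for }|x|\leq2\rho.
\]
By Step 2 and \eqref{eq:quarter}, $\Pi_\eps$ maps all of $M$ into $\{|x|\leq2\rho\}$.
Hence $|\Pi_\eps^j(x)|\leq2^{1-j}|x|$ for all $x$ and $j$, which is global exponential stability.

The normal derivative has norm at most $1/2$.
The tangential derivative is that of $\Phi_X^\tau$, and its norm and the norm of its inverse tend to $1$ as $\eps\to0$.
This proves (ii) for small $\eps$.

Consequently every solution converges exponentially to a concatenation of reference trajectories, which determines the trajectory $z$ in (iii).
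During the braking phases the reference configuration is within $O(\eps)$ of $z$, and these phases occupy the first fraction $L/(L+1)>1-\delta$ of each period.
This proves (iii).
\end{proof}

\section{Proof of Theorem~\ref{th:static}}\label{sec:proof2}

\subsection{A substitute for the clock}
A flow without equilibria need not admit a steadily increasing circle-valued phase.
We show that it admits an approximate phase with values in $S^3\subset\mathbb C^2$, and then construct periodic motions indexed by such phases.

We use the following standard fact (cf.\ \cite{BW72}).
A nowhere zero vector field on a compact manifold has finitely many \emph{disjoint} flow boxes $D_j\times[0,t_0]$, with closed transversal discs $D_j$ and smaller closed discs $D_j'\subset\operatorname{int}D_j$, such that every orbit crosses some $\operatorname{int}D_j'$ in every sufficiently long time interval.
To obtain disjointness, add the transversals one at a time.
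Cover each new one by small discs, and slide these along the flow to distinct levels that miss the earlier discs.
We call the $D_j'$ the \concept{cores}.

The components of the next map are approximate eigenfunctions of the kind used in \cite{HSWW17}, here at high frequency.

\begin{Lem}\label{lem:phase}
If $X$ has no zeros, there are $C>0$ and smooth maps $\Psi_\eps\colon Q\to S^3$, $\eps>0$, such that $|\eps X\Psi_\eps-\mathrm i\Psi_\eps|\leq C\eps$.
\end{Lem}

\begin{proof}
Take flow boxes for $X$.
Choose a smooth $\chi\geq0$ supported in their interiors, and $L>0$, such that $\bar\chi=\int_0^L\chi\circ\Phi_X^s\,ds$ is positive.
With $g_s=\chi/(\bar\chi\circ\Phi_X^{-s})$, we have
\[
1=\int_0^Lg_s\circ\Phi_X^s\,ds,\qquad g_s\circ\Phi_X^s=g_s+X\int_0^sg_s\circ\Phi_X^t\,dt.
\]
So $1=g+X\theta$ for smooth functions $\theta$ and $g=\int_0^Lg_s\,ds$, with $g$ supported in the interiors of the boxes.
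In a box with coordinates $(x,t)$, put $I(x,t)=\int_0^tg(x,t')\,dt'$, so that $X(\theta+I)=1$.

Let $e_1=(1,0)\in\mathbb C^2$, let $O_s$ be the real rotation matrix with angle $(1-s)\pi/2$, and put
\[
\Sigma(a,s)=O_s^{-1}\operatorname{diag}(e^{-\mathrm ia},1)O_se_1.
\]
Then $\Sigma(a,0)=\Sigma(0,s)=e_1$ and $\Sigma(a,1)=e^{-\mathrm ia}e_1$.
Define $\Psi_\eps=e^{\mathrm i\theta/\eps}e_1$ outside the boxes, and
\[
\Psi_\eps=e^{\mathrm i(\theta+I)/\eps}\,\Sigma\bigl(I(x,t_0)/\eps,\ \lambda(t/t_0)\bigr)
\]
inside them.
The two formulas agree near the boundary of each box.
The estimate follows because $\partial_s\Sigma$ is bounded.
\end{proof}

\begin{Prop}\label{prop:gaits}
Suppose that Assumptions~\ref{as:sym} and \ref{as:lie} hold, and let $\delta>0$.
There is a smooth map $(H,U)\colon Q\times S^3\to TQ\times\R^m$ such that every \concept{gait} $t\mapsto(H,U)(y,e^{\mathrm it}p)$ is a trajectory of the free system, is regular on $[0,4\pi]$, and equals $(0_y,0)$ outside a fraction $\delta$ of each period.
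\end{Prop}

\begin{proof}
\emph{Step 1: a maneuver.}
Take the loops $\omega_q$ of Proposition~\ref{prop:loops}, and write $q=\pi(v)$.
Lemma~\ref{lem:correct} gives $\rho_0>0$ and corrections $e(v,y)$, defined for $|v|\leq\rho_0$ and $d(q,y)\leq\rho_0$, such that $\omega_q+e(v,y)$ steers $v$ to $0_y$.
Given $\eta>0$, apply Lemma~\ref{lem:partial} with tolerance $\eta/2$.
Define controls of duration $\ell\in(1,2)$ by
\[
\omega[s,v,y]=\begin{cases}\omega_{s,q},&0\leq s\leq1,\\ \omega_q+\lambda(s-1)e(v,y),&1\leq s\leq2,\end{cases}
\]
extended by zero in time.
They are smooth in all variables and vanish for $s$ near $0$.
For $s=2$ they steer $v$ to $0_y$ along a regular trajectory.

Let $q^+$ be the configuration reached from $v$ at time $\ell$.
There are $C\geq1$, \emph{independent of $\eta$}, and $0<\rho\leq\min(\rho_0,\eta/2)$ such that
\begin{equation}\label{eq:drift}
d(q^+,y)\leq C\,d(q,y)+\eta\quad\text{for }|v|\leq\rho\text{ and all }s.
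\end{equation}
By uniform continuity it suffices to check this for $v=0_q$, with $\eta/2$ in place of $\eta$.
For $s\leq1$ that is Lemma~\ref{lem:partial}.
For $s\geq1$, the point $q^+$ is a fixed smooth function of $(s,q,y,\ell)$ that equals $y$ when $q=y$.

\emph{Step 2: assembling the maneuvers.}
Take flow boxes for the Hopf flow $p\mapsto e^{\mathrm it}p$.
Choose smooth $s_j\colon D_j\to[0,2]$ equal to $2$ on the core, and $\chi_j\colon D_j\to[0,1]$ equal to $1$ near the support of $s_j$, both vanishing near $\partial D_j$.
Let $N$ bound the number of box crossings per period.
Fix $\eta$ with $2\eta(1+C+\dots+C^N)<\rho_0$.

For each $y\in Q$, we run the free system along Hopf orbits, with its own time $\theta$ advancing at a variable rate.
Outside the boxes, the input is zero and $d\theta/dt=\mu$, a small positive constant.
Suppose that the orbit enters the $j$-th box at $x\in D_j$ with the system in state $v$.
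Put $\sigma=\rho^{-1}\sqrt{1+|v|^2}$.
Measuring $t$ and $\theta$ from the entry, use
\[
\theta=\mu t+\chi_j(x)\lambda(t/t_0)\,\ell/\sigma,\qquad u=\sigma^2\,\omega[s_j(x),v/\sigma,y](\sigma\theta).
\]
Near the boundary of the box this agrees with the outside rule.

Start from $0_y$ at the end of a crossing through a core.
At most $N$ crossings bring us to the end of the next such crossing.
Each crossing multiplies $1+|v|$ by at most a constant independent of $\mu$, and coasting preserves speed.
We can therefore choose $\mu$ so small that the coasting due to $\mu$ covers a total distance below $\eta$.
If $\chi_j(x)=1$, the crossing is a sped-up maneuver followed by such coasting, and \eqref{eq:drift} applies.
Otherwise the input is zero, and the extra distance covered is at most $|v|\ell/\sigma\leq2\rho\leq\eta$.
So from one entry to the next, the distance to $y$ changes from $d_0$ to at most $Cd_0+2\eta$.
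By induction it stays below $\rho_0$, and every maneuver is defined.

Every crossing through a core ends at $0_y$ exactly.
The state and input at a point of the orbit thus do not depend on which earlier core crossing we start from.
Locally we may start from one in the interior of a core, so they depend smoothly on the point.
We obtain smooth $H$, $U$, and $b=d\theta/dt>0$ on $Q\times S^3$ with
\begin{equation}\label{eq:timechange}
\dot H=b\,f_0(H,U),
\end{equation}
where the dot denotes the derivative along the Hopf flow.

\emph{Step 3: normalizing time.}
We have $(H,U)=(0_y,0)$ for $p$ in an open set $\Omega\subset S^3$ that meets every Hopf orbit, namely near the ends of the core crossings.
There $f_0(H,U)=0$, so $b$ can be increased without affecting \eqref{eq:timechange}.
Take a smooth $\varpi\geq0$ supported in $\Omega$ with integral $1$ over each orbit.
Replace $b$ by $b+(2\pi\sigma_0-\oint b)\varpi$, where $\oint$ is the integral over the orbit and $\sigma_0$ is a large constant.
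Each period now lasts $2\pi\sigma_0$ in system time, and all but a fraction $\delta$ of it is spent at $0_y$.

The function $b/\sigma_0-1$ has zero mean on each orbit, so it equals $\dot\phi$ for a smooth function $\phi$.
The map $(y,p)\mapsto(y,e^{\mathrm i\phi}p)$ is a diffeomorphism, since on each orbit it has degree one and derivative $b/\sigma_0>0$.
Composing $(H,U)$ with its inverse replaces $b$ by $\sigma_0$ in \eqref{eq:timechange}.
Speeding up by $\sigma_0$ gives the gaits.
They are regular on $[0,4\pi]$ because that interval contains a complete core crossing.
\end{proof}

\subsection{Proof}
We use the following form of the $C^l$ section theorem \cite[Thm~3.5]{HPS77}.
Suppose that a $C^l$ map of a Euclidean disc bundle over a compact manifold into its interior covers a diffeomorphism $\phi$ and has fiber Lipschitz constant $c<1$.
If $c\|T\phi^{-1}\|^l<1$, then its unique invariant section is $C^l$.
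The general position argument below is in the spirit of Takens' embedding theorem \cite{Tak81}.

\begin{proof}[Proof of Theorem~\ref{th:static}]
Let $M=TQ\times\R$, embedded analytically in a Euclidean space \cite{Gra58}.
It suffices to realize $\eps X$ in \eqref{eq:scaled} for one small $\eps>0$.
Take the gaits of Proposition~\ref{prop:gaits} for $\delta/3$, with $w=0$.

\emph{Step 1: a contracting tube.}
Along each gait put
\[
\Gamma(t)=\int_t^{t+4\pi}(t+4\pi-s)R(t,s)B(s)B(s)^*R(t,s)^*\,ds.
\]
This is positive definite, and is a smooth function of the current point of $Q\times S^3$.
Differentiation gives $\dot\Gamma\geq A\Gamma+\Gamma A^*-4\pi BB^*+\Gamma/(4\pi)$.
So $G=\Gamma^{-1}$ and $K=-2\pi B^*G$ satisfy \eqref{eq:contract} with rate $1/(8\pi)$.
Extend $K$ linearly to the ambient Euclidean space, and set $\alpha_0(y,p,x)=U+K(x-H)$.

Consider the bundle over $Q\times S^3$ with fibers $\{\exp_H\xi:G(\xi,\xi)\leq\rho^2\}$, regarded as Euclidean discs by means of $G$.
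Let the base move by the Hopf flow, and let $\dot x=f_0(x,\alpha_0)$.
For small $\rho$, this vector field points strictly inward on the boundary and contracts the fibers at a rate greater than $a=1/(16\pi)$.
Both properties are strict inequalities on a compact set.
They involve only the \emph{value} of the base velocity and the $1$-jet in $x$ of the fiber velocity.

\emph{Step 2: an exact solution.}
Pull the bundle back by $z\mapsto(z,\Psi_\eps(z))$, and consider
\begin{equation}\label{eq:skew}
\dot z=\eps X(z),\qquad\dot x=f_\eps(x,\alpha(z,x)).
\end{equation}
Here $\alpha$ is smooth and affine in $x$, with coefficients uniformly close to those of $\alpha_0(z,\Psi_\eps(z),x)$.
By Lemma~\ref{lem:phase}, both properties from Step 1 persist for small $\eps$.
The time-$t$ flow of $\eps X$ has Lipschitz constant $e^{O(\eps)|t|}$.
So for small $\eps$ the section theorem gives a unique invariant section $h\colon Q\to M$ of the time-one map, of class $C^{k+2}$.
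By uniqueness it is invariant under the flow:
\[
Th(\eps X)=f_\eps(h,u^*),\qquad u^*(z)=\alpha(z,h(z)).
\]
It is jointly $C^{k+2}$ in finitely many parameters of $\alpha$, since these can be adjoined to the base.

If $\rho$, $\eps$, and the error in the coefficients are small, then $(h,u^*)$ is uniformly close to a gait along every orbit segment of duration $4\pi$.
Hence these trajectories are regular.
On each segment of duration $2\pi$, the configuration is within $\delta$ of $z$ outside a fraction $\delta/3$ of the time, which gives (iii).
We now fix $\rho$ and $\eps$, with $\eps$ also so small that $a$ exceeds $k+1$ times the exponential rate $O(\eps)$ above.

\emph{Step 3: available variations.}
Let $\mathcal A$ be the space of smooth functions on $Q$ that are analytic in $t$ along each orbit of $X$.
It is $C^1$-dense, as one sees by convolving with a Gaussian along the flow.
Choose the coefficients of $\alpha$ in $\mathcal A$.
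Along each orbit, the second equation of \eqref{eq:skew} is then analytic in $(t,x)$.
So $u^*$ is analytic in $t$, and every subarc is regular.

Replace $\alpha$ by $\alpha+c\beta(z)$, and write $K'=\partial_x\alpha$.
The variation $\xi=\partial_ch|_{c=0}$ is the unique bounded solution of $\dot\xi=(A+BK')\xi+B\beta$ along the flow.
By variation of constants and the gap between the rates, $\xi$ depends continuously on $\beta$ in the $C^1$ norm.
Every $C^1$ pair $(\xi,\upsilon)$ on $Q$ that solves $\dot\xi=A\xi+B\upsilon$ arises from $\beta=\upsilon-K'\xi$.
It is therefore a $C^1$ limit of variations of $(h,u^*)$ for which $\beta$ has components in $\mathcal A$.

Let $D$ be a transversal disc in the middle of any small flow box.
Prescribe $\xi$ on $D$ as an arbitrary compactly supported $C^1$ section.
Since all subarcs are regular, we can steer the linearization from $0$ to this value and back to $0$ inside the box.
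Using Gramian controls weighted by bump functions of time gives a $C^1$ pair $(\xi,\upsilon)$ supported in the box, with $\upsilon=0$ on $D$.
We can also vary $w$ alone by any function supported in the box.

\emph{Step 4: general position.}
We make three successive small perturbations of $\alpha$.
Each time, Step 3 and compactness give finitely many $\beta$ with components in $\mathcal A$ that make the relevant map transverse to the set to be avoided.
That set has codimension greater than the dimension of the domain, so almost all small parameter values avoid it.
The coefficients stay in $\mathcal A$, so Step 3 remains available, and the properties already achieved are $C^1$-open.

First consider the map sending $z$ to the $TQ$-component of $h(z)$ and the number $u^*_{m+1}(z)$.
These can be varied independently.
So we can avoid the set where the velocity and this number both vanish, which has codimension $n+1$.
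Then $Th(X)$ is nowhere zero.

Second, $Th(\zeta)\neq0$ now holds for unit vectors $\zeta$ near $\pm X/|X|$, and this persists under small perturbations.
For any other unit vector, choose $D$ tangent to $\zeta$; then $Th(\zeta)$ can be varied arbitrarily.
Since $2n-1<2n+1$, we can make $h$ an immersion.

Third, $h$ and all $C^1$-nearby maps now separate distinct points at distance less than some $d_0>0$.
If $d(z,z')\geq d_0$, a box around $z$ that misses $z'$ lets us vary $h(z)$ arbitrarily while fixing $h(z')$.
Since $2n<2n+1$, we can make $h$ injective, hence an embedding.

\emph{Step 5: the feedback law.}
Apply Lemma~\ref{lem:feedback} to $V=h(Q)$, with input $u^*$, gain $K'$, and the fiber metric of the tube.
These data do not depend on time, so the feedback law is time-invariant, and (i) holds.
Normal vectors contract at rate $a$, while the tangential dynamics are conjugate to those of $\eps X$.
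The choice of $\eps$ in Step 2 gives (ii).
\end{proof}

\section{Discussion}\label{sec:discussion}
For analytic mechanical systems on compact manifolds, Theorem~\ref{th:periodic} shows that two generic actuators achieve at sampling times what full actuation achieves at all times.
Theorem~\ref{th:static} and Proposition~\ref{prop:limits} identify equilibria of the reference dynamics as the reason a clock can be needed for local reproduction.

These are existence results.
The inputs are unbounded, and the construction uses a hierarchy of very fast motions, so we make no claim about practical control effort.

Three questions remain.
The controller states serve only to put trajectories in general position, and we do not know whether they can always be removed, as they are in Theorem~\ref{th:periodic}(b).
We also do not know whether the manifold in Theorem~\ref{th:static} can be made globally attracting.
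Finally, Assumption~\ref{as:lie} enters Theorem~\ref{th:periodic} only through Proposition~\ref{prop:loops}.
A continuous choice of regular loops under Assumption~\ref{as:sym} alone would extend that theorem to single-input systems on general compact manifolds.

\end{document}
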